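# An Asymptotically Sharp Floor on the Residual Error of Identifier-Aided Integral Reinforcement Learning With Actuator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifier-aided integral reinforcement learning (IRL) evaluates a policy on plant data and improves it with an identified control coupling. It has been argued that a large state weight brings the residual set of such a scheme close to the origin. This paper determines how far that is possible once the identifier has settled with a nonzero error. The residual error of a critic is defined as its long-run running cost plus the oscillation of its pointwise Hamilton-Jacobi-Bellman (HJB) error. The bounds cover every continuously differentiable critic whose policy keeps a ball of tracking errors inside the operating region.

For set point tracking with one input, constant coupling, a small identification error and a ball that is not too small, the residual error is at least $Ru_m^2[\rho-1-(1+\epsilon)\ln\rho]$. Here $R$ is the control weight, $u_m$ is the actuator limit, $\epsilon$ is of the order of the identification error, and $\rho\ge1$ is proportional to the state weight times the squared error in the input direction. On a nonlinear spring damper system, this bound is attained in the limit of small identification error and discount. For general smooth plants at a stabilizable equilibrium, a floor appears when an explicit $H_\infty$ norm exceeds one. Without discount, there is locally no floor when that norm is below one.

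## 1. INTRODUCTION

Adaptive dynamic programming approximates the solution of the HJB equation by a neural network (NN), the critic, and derives the control from its gradient. Actuator constraints enter through a nonquadratic penalty (Lyashevskiy, 1996; Abu-Khalaf & Lewis, 2005). IRL computes the Bellman error from measured trajectories, so the drift need not be known (Vrabie & Lewis, 2009; Modares & Lewis, 2014). Its on-policy form still needs the control coupling $g$ to turn a critic into a control.

Mishra and Ghosh (2020) obtain an estimate $\hat g$ from an experience replay version of the identifier of Lv et al. (2016). Their ultimate bound on the tracking error has the smallest eigenvalue of the state weight $Q$ in its denominator. They conclude that a large $Q$ brings the residual set close to the origin (their Remark 3). They also count it as an advantage that the identified drift is never used (their Remark 2).

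Bounds of this type presuppose an ideal critic with a small HJB error. When $g$ is known, a smooth value function and universal approximation provide one; see Vu (2026) for a recent instance. Mishra and Ghosh obtain one by writing their analysis for the identified model. The measured trajectories, however, come from the true plant. The critic must therefore solve an equation that contains both $g$ and $\hat g$ and is the HJB equation of neither system. The existence of a good critic is then in question.

The closest earlier results are upper bounds for sufficiently small errors. Pang, Bian and Jiang (2022) proved local input-to-state stability of policy iteration for the linear quadratic regulator (LQR). Explicit constants for inexact LQR iteration appear in *Inexact policy iteration* (2026), and Cao and Pan (2024) studied quadrature errors in IRL. Lin et al. (2026) gave a sufficient stability condition and performance bounds for nonlinear optimal controllers designed entirely on a surrogate model. No earlier lower bound covering all critics of identifier-aided IRL is known to the author.

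The contributions are as follows.

1. For one input and constant coupling, a closed-form floor is proved (Theorem 3.3). At a set point and for large $Q=qI$, a critic whose HJB error is negligible relative to $q$ on a large enough ball leaves a root mean square tracking error of at least about $u_m\delta/\kappa$. Here $\delta$ is the error in the input direction and $\kappa$ is a Lipschitz constant.
2. At a set point, a floor proportional to $\lambda_{\min}(Q)$ holds for large weights whenever a full-rank $\hat g$ misses the range of $g$. This allows several inputs and state-dependent coupling (Theorem 3.4).
3. At a stabilizable equilibrium, the onset of the floor is governed by an $H_\infty$ norm in which the identification error acts as the disturbance matrix (Theorem 4.1). Without discount the criterion is exact, apart from the boundary case.
4. For the spring damper system simulated by Mishra and Ghosh, regulated to the origin, critics are constructed that attain the closed-form floor as the identification error and discount vanish (Theorem 5.1). Without discount, the largest usable state weight is computed exactly. An LQR design that uses both identified matrices remains locally stabilizing for all large weights (Theorem 5.2).

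Several tools are borrowed. Touching a function by a test function is the device behind viscosity solutions (Crandall & Lions, 1983). Convex conjugates of Lyapunov functions were used by Goebel et al. (2006). The Gaussian integration by parts is that of Stein (1981). The existence half of Theorem 4.1 is the stable manifold argument of Lukes (1969) and van der Schaft (1992), who treat smooth exact solutions. The converse half proved here covers approximate solutions with no bound on their curvature.

Section 2 defines the residual error. Section 3 proves the floors, and Section 4 proves and discusses the threshold. Section 5 treats the spring damper system, and Section 6 concludes. Two matrix lemmas are placed in the Appendix.

## 2. Identifier-aided IRL and its residual error

### 2.1. Preliminaries

The plant and the reference are

$$\dot x=f(x)+g(x)u,\qquad \dot x_d=H(x_d),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $|u_i|\le u_m$. The reference stays in a compact set $\mathcal X_d$. A *set point* is the case in which $\mathcal X_d$ is one point and $H=0$. Put $e=x-x_d$ and $z=(e,x_d)$, and fix an operating region $\mathcal Z=\{\|e\|\le\bar r\}\times\mathcal X_d$.

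**Assumption 1.** The identified coupling $\hat g(x)$ does not depend on time. The maps $f,g,\hat g,H$ are locally Lipschitz. The weights satisfy $Q\succ0$ and $R=\operatorname{diag}(R_i)\succ0$, and the discount satisfies $\gamma\ge0$.

This assumption holds throughout, and $q=\lambda_{\min}(Q)$. The control penalty is

$$U(u)=2u_m\sum_iR_i\int_0^{u_i}\tanh^{-1}(s/u_m)\,ds .$$

It satisfies $u^TRu\le U(u)\le U_{\max}:=2\ln2\;u_m^2\operatorname{tr}R$. For $u_i=-u_m\tanh\tau_i$,

$$U(u)=2u_m^2\sum_iR_i(\tau_i\tanh\tau_i-\ln\cosh\tau_i).\tag{1}$$

For $p\in\mathbb R^n$ define

$$\pi(x,p)=-u_m\tanh\Big(\frac{R^{-1}\hat g(x)^Tp}{2u_m}\Big),\qquad h(x,p)=p^Tg(x)\pi(x,p)+U(\pi(x,p)).$$

The function $h$ is even in $p$.

A *critic* is any $C^1$ function $V(z)$. Its policy is $\hat u=\pi(x,\nabla_eV)$, and its running cost is $\ell=e^TQe+U(\hat u)$. Its *HJB error* is

$$\mathcal E(z)=\ell+\dot V-\gamma V,\tag{2}$$

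where $\dot V$ is taken along the true plant under $\hat u$. The error that IRL measures over a reinforcement interval $T$ is

$$\int_{t-T}^te^{-\gamma(s-t+T)}\ell\,ds+e^{-\gamma T}V(z(t))-V(z(t-T))=\int_{t-T}^te^{-\gamma(s-t+T)}\mathcal E\,ds.\tag{3}$$

After division by $T$, it tends to $\mathcal E$ as $T\to0$.

### 2.2. Residual error of a critic

**Definition 2.1.** Let $0<r\le\bar r$. A critic $V$ and a compact set $\Omega\subset\mathcal Z$ form an *$r$-admissible pair* if $\Omega\supset\{\|e\|\le r\}\times\mathcal X_d$ and, from every point of $\Omega$, some closed-loop trajectory stays in $\Omega$ forever.

No sign, convexity or parametrization is imposed on $V$.

**Definition 2.2.** For an admissible pair, let $J$ be the infimum of $\liminf_{t\to\infty}t^{-1}\int_0^t\ell\,ds$ over closed-loop trajectories in $\Omega$. The *residual error* $\mathcal D$ and the *level* $\mathcal L$ are

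$$\mathcal D=J+\max_\Omega\mathcal E-\min_\Omega\mathcal E,\qquad \mathcal L=\max_\Omega\mathcal E+\gamma\min_\Omega V .$$

The infimum of $\mathcal D$ over all $r$-admissible pairs is denoted by $\mathcal D^*(r)$.

A critic that solves its equation and drives the running cost to zero has $\mathcal D=0$. The lower bounds are proved for $\mathcal L$, and the next lemma transfers them to $\mathcal D$.

**Lemma 2.3.** Every admissible pair has $\mathcal D\ge\mathcal L$. If $Q=qI$, every closed-loop trajectory in $\Omega$ satisfies

$$\liminf_{t\to\infty}\frac1t\int_0^t\|e\|^2ds+\frac2q\max_\Omega|\mathcal E|\ \ge\ \frac{\mathcal L-U_{\max}}q.\tag{4}$$

*Proof.* Average $\ell=\mathcal E+\gamma V-\dot V$ along a trajectory in $\Omega$. Since $V$ is bounded there, $J\ge\min\mathcal E+\gamma\min V$, which is the first claim. The second follows from $U\le U_{\max}$. ∎

## 3. Lower bounds on the residual error

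### 3.1. Conjugate of the critic

If $g$ and $\hat g$ are not parallel, there are gradients $p$ for which $g^Tp$ and $\hat g^Tp$ have opposite signs. At such a gradient the policy pushes the critic uphill. The following two lemmas show that no admissible critic can escape the resulting cost.

For an $r$-admissible pair define

$$\varphi(p)=\max_{z\in\Omega}\big(p^Te-V(z)\big)+\min_\Omega V .$$

Let $z_p=(e_p,x_{d,p})$ be a maximizer, and put $x_p=x_{d,p}+e_p$. The function $\varphi$ is convex, $\varphi(0)=0$, and $e_p$ is a subgradient at $p$. In particular, $\varphi(p)+\varphi(-p)\ge0$.

**Lemma 3.1.** Let $h_p$ be the value of $p^Tg\hat u+U(\hat u)$ at $z_p$. Then

$$\mathcal L\ge e_p^TQe_p+p^T\big(f(x_p)-H(x_{d,p})-\gamma e_p\big)+h_p+\gamma\varphi(p).\tag{5}$$

If $\|e_p\|<r$, then $h_p=h(x_p,p)$.

*Proof.* Some trajectory starts at $z_p$ and stays in $\Omega$. Along it, $p^Te-V$ cannot exceed its initial value, so $\dot V\ge p^T\dot e$ at $z_p$. Also $V(z_p)-\min V=p^Te_p-\varphi(p)$. Inserting both facts in $\mathcal L\ge\mathcal E(z_p)+\gamma\min V$ gives (5). If $\|e_p\|<r$, the maximum is interior in the variable $e$, so $\nabla_eV(z_p)=p$. ∎

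Write $F(z)=f(x_d+e)-f(x_d)-\gamma e$.

**Lemma 3.2.** Suppose that $p\in\mathbb R^n$, $a,b\ge0$ and $h_0\ge-b$ satisfy:

- (a) $|p^TF(z)|\le2a\sqrt q\,\|e\|$ on $\mathcal Z$;
- (b) $u_m\|g(x)^Tp\|_1\le b$ on $\mathcal Z$;
- (c) $h(x,p)\ge h_0$ whenever $\|e\|<r$;
- (d) $\sqrt q\,r\ge a+\sqrt{h_0+b}$.

Let $\beta$ be half the oscillation of $p^T(f(x_d)-H(x_d))$ over $\mathcal X_d$, so that $\beta=0$ for a set point. Then every $r$-admissible pair has $\mathcal L\ge h_0-a^2-\beta$.

*Proof.* Put $y=\sqrt q\,\|e_p\|$. By (5) and (a),

$$\mathcal L\ge(y-a)^2+h_p-a^2+\min_{\mathcal X_d}p^T(f-H)+\gamma\varphi(p).$$

If $\|e_p\|<r$, then $h_p\ge h_0$ by (c). Otherwise $h_p\ge-b$ by (b), and $(y-a)^2\ge h_0+b$ by (d). In both cases $(y-a)^2+h_p\ge h_0$.

The hypotheses also hold for $-p$. Average the two resulting inequalities and use $\varphi(p)+\varphi(-p)\ge0$. ∎

### 3.2. Floor due to an error in the input direction

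Let $m=1$, and let $g$ and $\hat g$ be constant and linearly independent. Write

$$g=\nu\hat g+\delta\omega,\qquad \delta>0,\quad\|\omega\|=1,\quad\omega^T\hat g=0 .$$

Thus $\delta$ is the distance from $g$ to the line spanned by $\hat g$. Choose $\kappa,L>0$ with $|\omega^TF|\le\kappa\|e\|$ and $\|F\|\le L\|e\|$ on $\mathcal Z$; the choice $\kappa=L$ is always allowed. Put

$$\rho=\frac{q\delta^2}{R\kappa^2},\qquad\theta=\frac{L\delta}{\kappa\|\hat g\|},\qquad\epsilon=2|\nu-1|+2\theta+\theta^2 .$$

**Theorem 3.3.** In this setting, let $r\ge4u_m\delta/\kappa$.

(i) For a set point, if $\epsilon\le1$ and $\rho\ge1$, every $r$-admissible pair satisfies

$$\mathcal D\ge\mathcal L\ge Ru_m^2\big[\rho-1-(1+\epsilon)\ln\rho\big].\tag{6}$$

(ii) Suppose that $H(x_d)=f(x_d)+gu_d(x_d)$ with $|u_d|\le\bar u<u_m$ on $\mathcal X_d$. Then, as $q\to\infty$ and uniformly over $r$-admissible pairs,

$$\frac{\mathcal L}q\ge\frac{(u_m-\bar u)^2\delta^2}{\kappa^2}-o(1).$$

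*Proof.* **Case (i).** Define $\tau\ge0$ by $\cosh^2\tau=\rho$. Then

$$\frac{\tau^2}{\cosh^2\tau}\le\tau\tanh\tau\le2\ln\cosh\tau=\ln\rho.\tag{7}$$

Both inequalities follow from $\tau\le\sinh\tau\cosh\tau$, the second after differentiation. Take

$$p=2Ru_m\Big(\frac{\tau\,\hat g}{\|\hat g\|^2}-\frac{\rho\tanh\tau}{\delta}\,\omega\Big).$$

Then $\pi=-u_m\tanh\tau$ and $g^Tp=2Ru_m(\nu\tau-\rho\tanh\tau)$. By (1), $h$ is the constant

$$h_0=Ru_m^2\big[2(\rho-1)-\ln\rho+2(1-\nu)\tau\tanh\tau\big].$$

Since $\sqrt q=\sqrt{R\rho}\,\kappa/\delta$, condition (a) of Lemma 3.2 holds with

$$a=u_m\sqrt R\,\Big(\sinh\tau+\frac{\theta\tau}{\cosh\tau}\Big).$$

The hypothesis $\epsilon\le1$ gives $|\nu-1|\le\frac12$ and $\theta\le\frac12$. Also $\rho\ge1+\tau^2\ge2\tau$. Hence $\nu\tau$ and $\rho\tanh\tau$ both lie in $[0,\rho]$, and (b) holds with $b=2Ru_m^2\rho$. Moreover $-b\le h_0\le2Ru_m^2\rho$ and $a\le2u_m\sqrt{R\rho}$. Therefore

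$$a+\sqrt{h_0+b}\le4u_m\sqrt{R\rho}\le\sqrt q\,r,$$

which is (d).

By (7), $a^2\le Ru_m^2[\rho-1+(2\theta+\theta^2)\ln\rho]$ and $h_0\ge Ru_m^2[2(\rho-1)-(1+2|\nu-1|)\ln\rho]$. Lemma 3.2 now gives (6).

**Case (ii).** Put $y_m=u_m\delta/\kappa$ and $y=(u_m-\bar u)\delta/\kappa$, and take $p=\sqrt q\,\hat g-(2qy/\kappa)\,\omega$. As $q\to\infty$, $\pi\to-u_m$. One may therefore take

$$a=\sqrt q\,(y+o(1)),\qquad h_0=q(2yy_m+o(1)),\qquad b=q(2yy_m+o(1)).$$

Also $\beta\le\bar u|g^Tp|=q(2y(y_m-y)+o(1))$. Condition (d) holds for large $q$, because $y+2\sqrt{yy_m}\le3y_m<r$. Finally, $h_0-a^2-\beta\ge q(y^2-o(1))$. ∎

At the cost of the explicit constant, the floor extends to general plants.

**Theorem 3.4.** Consider a set point, with any number of inputs and state-dependent $g,\hat g$. Suppose that $\hat g(x_d)$ has full column rank and that its range does not contain the range of $g(x_d)$. For each $r\in(0,\bar r]$ there are $c_0,q_0>0$, independent of $Q$, such that every $r$-admissible pair has $\mathcal D\ge\mathcal L\ge c_0q$ whenever $q\ge q_0$.

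*Proof.* Choose $\omega_0$ with $\hat g(x_d)^T\omega_0=0$ and $g(x_d)^T\omega_0\ne0$. Choose $\sigma\in\{-1,1\}^m$ with $\omega_0^Tg(x_d)\sigma>0$, and $\omega_1$ with $\hat g(x_d)^T\omega_1=-\sigma$. Let $\omega$ be $\omega_0$ plus a small positive multiple of $\omega_1$.

Decreasing $r$ only enlarges the admissible class. By continuity, it may thus be assumed that for some $\alpha>0$ and all $\|e\|\le r$,

$$u_m\omega^Tg(x)\sigma\ge2\alpha,\qquad\sigma_i(\hat g(x)^T\omega)_i\le-\alpha\quad(i=1,\dots,m).$$

Take $p=qt\omega$ with $t>0$. Conditions (a) and (b) hold with $a=C_1t\sqrt q$ and $b=C_2tq$, where $C_1,C_2$ do not depend on $t$ or $Q$. Fix $t$ so small that

$$C_1t+\sqrt{t(\alpha+C_2)}\le r,\qquad c_0:=t\alpha-C_1^2t^2>0 .$$

As $q\to\infty$, $\pi(x,p)\to u_m\sigma$ uniformly on $\|e\|\le r$. So (c) holds with $h_0=qt\alpha$ for large $q$, and (d) holds by the choice of $t$. Lemma 3.2 gives $\mathcal L\ge c_0q$. ∎

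## 4. Exact tolerance to identification error

### 4.1. Preliminaries

**Assumption 2.** The set point is $x_d=0$, $f(0)=0$, and $f,g,\hat g$ are smooth. With $A=Df(0)$, $A_\gamma=A-\frac\gamma2I$ and $B=g(0)$, the pair $(A_\gamma,B)$ is stabilizable.

Put $\hat B=\hat g(0)$ and $\Delta=\hat B-B$. Near $(x,p)=(0,0)$, the policy is $-\frac12R^{-1}\hat B^Tp$ to first order, and $U(u)=u^TRu+O(\|u\|^4)$. Completing the square gives

$$h(x,p)=-\tfrac14p^TSp+O\big(\|x\|\|p\|^2+\|p\|^4\big),\qquad S=BR^{-1}B^T-\Delta R^{-1}\Delta^T.\tag{8}$$

Consequently, the critic $e^TPe$ has HJB error $O(\|e\|^3)$ exactly when

$$A_\gamma^TP+PA_\gamma+Q-PSP=0.\tag{9}$$

This is the Riccati equation of a zero-sum game whose opponent acts through $\Delta$. Define

$$\mu=\inf_{K:\ A_\gamma-BK\ \text{Hurwitz}}\left\|\begin{pmatrix}Q^{1/2}\\R^{1/2}K\end{pmatrix}(sI-A_\gamma+BK)^{-1}\Delta R^{-1/2}\right\|_{H_\infty},$$

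and write $\mathcal R(X)=A_\gamma X+XA_\gamma^T+XQX-S$.

### 4.2. The threshold and its proof

**Theorem 4.1.** Let Assumption 2 hold.

(i) If $\mu>1$, there are $c_1,r_1>0$ such that, for every $r$, every $r$-admissible pair has $\mathcal D\ge\mathcal L\ge c_1\min(r,r_1)^2$.

(ii) If $\mu<1$, then (9) has a solution $P\succ0$ with $A_\gamma-SP$ Hurwitz. For $\gamma=0$, some smooth critic has $\mathcal E\equiv0$ near the origin, and $\mathcal D^*(r)=0$ for small $r$. For $\gamma>0$, if $A-BR^{-1}\hat B^TP$ is Hurwitz, then $\mathcal D^*(r)=O(r^3)$ as $r\to0$.

*Proof.* **Case (i).** Constants $C$ below do not depend on the admissible pair.

*Step 1: location of the maximizers.* Taking $p=0$ in (5) gives $\mathcal L\ge q\|e_0\|^2$. Hence $\varphi(p)\ge p^Te_0\ge-\|p\|\sqrt{\mathcal L/q}$. Since $U(u)\ge u^TRu$, also $h_p\ge-C\|p\|^2$. Inequality (5) then yields

$$q\|e_p\|^2\le\mathcal L+C\|p\|\big(\|e_p\|+\|p\|+\sqrt{\mathcal L}\big),$$

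and therefore

$$\|e_p\|\le C\big(\|p\|+\sqrt{\mathcal L}\big).\tag{10}$$

*Step 2: rescaling.* Suppose that the claim fails. Then there are radii $r_j\le1/j$ and $r_j$-admissible pairs with levels $\mathcal L_j\le r_j^2/j$ and conjugates $\varphi_j$. Put

$$\eta_j=r_jj^{-1/4},\qquad\psi_j(p)=\eta_j^{-2}\varphi_j(\eta_jp).$$

The convex function $\psi_j$ vanishes at $0$. At $p$ it has the subgradient $y_j(p)=e_{\eta_jp}/\eta_j$, and (10) gives $\|y_j(p)\|\le C(\|p\|+j^{-1/4})$. A subsequence therefore converges locally uniformly to a convex function $\psi$ with $|\psi(p)|\le C\|p\|^2$.

Fix a point $p$ where $\psi$ is differentiable; almost every point qualifies. Every cluster point of $y_j(p)$ is a subgradient of $\psi$, so $y_j(p)\to\nabla\psi(p)$ and $\|\nabla\psi(p)\|\le C\|p\|$. Since $\eta_j/r_j\to0$, one has $\|e_{\eta_jp}\|<r_j$ for large $j$.

Apply Lemma 3.1 at $\eta_jp$, divide by $\eta_j^2$, and use (8) and $\mathcal L_j/\eta_j^2\to0$. The limit is

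$$\nabla\psi^TQ\nabla\psi+p^TA_\gamma\nabla\psi-\tfrac14p^TSp\ \le\ \tfrac\gamma2\big(p^T\nabla\psi-2\psi\big)\quad\text{for a.e. }p.\tag{11}$$

*Step 3: Gaussian averaging.* By Lemma A.2, there are $Z\succ0$ and $\vartheta>0$ with $\operatorname{tr}(Z\mathcal R(X))\ge\vartheta$ for all $X\succeq0$. Let $\zeta$ be a centered Gaussian vector with covariance $Z$. For $t>0$ put

$$y=t^{-1}\nabla\psi(t\zeta),\qquad X=2\,\mathbb E[y\zeta^T]Z^{-1},\qquad\Gamma(t)=t^{-2}\,\mathbb E\,\psi(t\zeta).$$

Differentiating the Gaussian density shows that $X/2$ is the Hessian at $w=0$ of the smooth convex function $w\mapsto t^{-2}\mathbb E\,\psi(t(\zeta+w))$. Thus $X$ is symmetric and $X\succeq0$.

Since $\mathbb E[(y-\frac12X\zeta)\zeta^T]=0$,

$$\mathbb E[y^TQy]\ge\tfrac14\operatorname{tr}(ZXQX),\qquad\mathbb E[\zeta^TA_\gamma y]=\tfrac14\operatorname{tr}\big(Z(A_\gamma X+XA_\gamma^T)\big).$$

Evaluate (11) at $p=t\zeta$, divide by $t^2$ and take expectations. This gives

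$$\tfrac\gamma2\,t\,\Gamma'(t)\ge\tfrac14\operatorname{tr}(Z\mathcal R(X))\ge\tfrac14\vartheta\qquad\text{for all }t>0 .$$

For $\gamma=0$ this is impossible. For $\gamma>0$ it forces $\Gamma(t)\to\infty$, although $|\psi(p)|\le C\|p\|^2$ makes $\Gamma$ bounded. This contradiction proves (i).

**Case (ii).** Lemma A.1 provides $P$. Let $\gamma=0$, and put $\mathcal H(e,p)=e^TQe+p^Tf(e)+h(e,p)$, so that $\mathcal E=\mathcal H(e,\nabla V)$. The linearized Hamiltonian flow is

$$\dot e=Ae-\tfrac12Sp,\qquad\dot p=-2Qe-A^Tp .$$

By (9), it preserves the subspace $p=2Pe$ and acts there by the Hurwitz matrix $A-SP$. The origin is therefore hyperbolic.

Its local stable manifold is Lagrangian, lies in $\{\mathcal H=0\}$ and is tangent to that subspace (van der Schaft, 1992). It is thus the graph of $\nabla V$ for a smooth $V=e^TPe+O(\|e\|^3)$ with $\mathcal E\equiv0$. Since $\dot V=-\ell$, a small sublevel set around the origin is invariant. The origin is an equilibrium with $\ell=0$, so $\mathcal D=0$.

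For $\gamma>0$, take $V=e^TPe$. The closed loop has a Hurwitz linearization, so for small $r$ it has an invariant ellipsoid between the balls of radii $r$ and $Cr$. On it, $J=0$ and $\mathcal E=O(r^3)$. ∎

### 4.3. Discussion on the bounds

**Remark 1.** Let $Q=qI$ in Theorem 3.3(i). By (4), every trajectory in $\Omega$ satisfies

$$\liminf_{t\to\infty}\frac1t\int_0^t\|e\|^2ds+\frac2q\max_\Omega|\mathcal E|\ \ge\ \Big(\frac{u_m\delta}{\kappa}\Big)^2\Big(1-\frac{1+2\ln(2\rho)}{\rho}\Big).$$

Moreover, any Lyapunov estimate $\dot V\le-q\|e\|^2+\aleph$ on $\Omega$ has $\aleph\ge\mathcal L-U_{\max}$, by (2). So a radius $\sqrt{\aleph/q}$, of the kind obtained by Mishra and Ghosh (2020), cannot fall below $u_m\delta/\kappa-o(1)$ as $q\to\infty$. Because all critics are covered, a larger NN or a variable learning rate cannot produce a critic below this floor.

**Remark 2.** Errors in the input gain behave differently from errors in the input direction. Suppose that $\hat B=B(I+E)$ with $\|R^{1/2}ER^{-1/2}\|<1$. Then $S$ is positive semidefinite with the same range as $B$, so (9) is an ordinary LQR equation and $\mu<1$ for every $Q$.

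With approximation error, the identifier of Mishra and Ghosh is only guaranteed to reach a ball around the ideal weights. For $m<n$, this does not exclude a direction error. Their simulation reduces the problem to a scalar velocity error, where no direction error can occur.

**Remark 3.** The bounds have three limitations.

- They concern a fixed critic and a fixed $\hat g$, such as a limit of the update laws, and not the learning transient.
- They express a trade-off. A critic can track well while its HJB error stays large somewhere in $\Omega$.
- They use the pointwise error (2). Nothing is claimed for critics that make (3) merely small at one fixed $T$.

Exact solutions of the integral equation are covered for every $T$ when $\gamma>0$. Indeed, if (3) vanishes along a trajectory in $\Omega$, then $e^{-\gamma t}\mathcal E(z(t))$ is $T$-periodic and tends to zero, so it vanishes identically.

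## 5. Sharpness on a nonlinear spring damper system

Consider the plant simulated by Mishra and Ghosh (2020), with unit mass:

$$\dot x_1=x_2,\qquad\dot x_2=-kx_1^3-cx_2+u,\qquad k,c\ge0.\tag{12}$$

The set point is the origin, $\bar r=1$ and $Q=qI$. The true coupling is $g=(0,1)^T$, and the identified one is $\hat g=(d,1)^T$ with $d>0$. Define $\Psi(\rho)=\rho-1-\ln\rho$ for $\rho\ge1$, and $\Psi(\rho)=0$ for $\rho\le1$.

**Theorem 5.1.** Fix $\rho_0>0$ and $N\ge5$. Put $q=R\rho_0/d^2$ and $r=Nu_md$. Then

$$\lim_{(d,\gamma)\to(0,0)}\mathcal D^*(r)=Ru_m^2\,\Psi(\rho_0).$$

The limit is approached by smooth critics for which every closed-loop trajectory in $\Omega$ converges to the origin.

*Proof.* In Theorem 3.3 one has $\nu=1/(1+d^2)$, $\delta=d/\sqrt{1+d^2}$ and $\omega=(-1,d)^T/\sqrt{1+d^2}$. One may take $\kappa=1+O(d+\gamma)$ and $L=O(1)$. Hence $\epsilon\to0$ and $\rho\to\rho_0$, and (6) gives the lower bound when $\rho_0>1$. For $\rho_0\le1$ it follows from $\mathcal D\ge0$. The matching critics are built in four steps.

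*Step 1: the slope in $x_1$.* For scalars $p\in\mathbb R$ and $|v|<1$, put

$$G(p,v)=pv+\ln(1-v^2),\qquad M(p)=\max_vG(p,v),\qquad\Lambda(p)=M(p)-\frac{p^2}{4\rho_0}.$$

The maximizer $v_*(p)$ solves $p=2v_*/(1-v_*^2)$. Therefore $\Lambda'(p)=\frac p2(1-v_*^2-1/\rho_0)$. The even function $\Lambda$ vanishes at $0$. On $p\ge0$ it rises to its maximum $\Psi(\rho_0)$ and then decreases to $-\infty$; the rise is absent if $\rho_0\le1$.

It follows that

$$y_0(p)=\operatorname{sgn}(p)\sqrt{\max(0,-\Lambda(p))/\rho_0}$$

is continuous, odd, nondecreasing and unbounded, and that $\rho_0y_0^2+\Lambda\in[0,\Psi(\rho_0)]$.

Fix $\eta>0$. On a large interval, approximate $y_0$ uniformly by a smooth odd function with positive derivative, and invert that function. This gives a smooth, odd, strictly increasing $p(y)$ with

$$-\eta\le\rho_0y^2+\Lambda(p(y))\le\Psi(\rho_0)+\eta\qquad(|y|\le2N).\tag{13}$$

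*Step 2: the policy.* Use the coordinates $\xi=x/(u_md)$, and write $p=p(\xi_1)$. Define $v(\xi)\in(-1,1)$ by

$$\operatorname{sgn}(v-v_*(p))\sqrt{M(p)-G(p,v)}=\sqrt{\rho_0}\,\Big(\xi_2+\frac p{2\rho_0}\Big).\tag{14}$$

Since $G_{vv}<0$, the left side is smooth in $(p,v)$ and has a positive $v$-derivative. It maps $(-1,1)$ onto $\mathbb R$. So $v$ is smooth and odd, and $\partial v/\partial\xi_2>0$. Also $v>v_*(p)>0$ when $\xi_1>0$ and $\xi_2\ge0$. Neither $p(\cdot)$ nor $v(\cdot)$ depends on $d$ or $\gamma$.

*Step 3: the critic.* Put

$$V=Ru_m^2\Big[\int_0^{\xi_1}p(s)\,ds+d\int_0^{\xi_2}\big(2\tanh^{-1}v(\xi_1,s)-p(\xi_1)\big)\,ds\Big].$$

On fixed compact subsets of the strip $|\xi_1|\le2N$,

$$d\,\partial_{x_1}V=Ru_m(p+O(d)),\qquad\partial_{x_2}V=Ru_m(2\tanh^{-1}v-p).$$

Hence $\hat u=-u_m(v+O(d))$ in the $C^1$ norm with respect to $\xi$, and $\hat u=-u_mv$ exactly on $\xi_2=0$. By (1) and (14),

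$$\frac{\mathcal E}{Ru_m^2}=\rho_0\|\xi\|^2+p\xi_2+G(p,v)+O(d+\gamma)=\rho_0\xi_1^2+\Lambda(p)+O(d+\gamma).\tag{15}$$

*Step 4: the invariant set.* The closed loop is $\dot\xi_1=\xi_2$, $\ d\,\dot\xi_2=-v+O(d)$. Let $\Omega$ be the parallelogram

$$|\xi_1|\le2N,\qquad|\xi_1+\xi_2/\sigma|\le2N .$$

Here $\sigma\ge1$ is fixed so large that $v>0$ whenever $-2N\le\xi_1\le0$ and $\xi_2\ge2N\sigma$. The set $\Omega$ contains the ball $\|x\|\le r$ and lies in $\mathcal Z$ for small $d$. Outside $\Omega$, extend $V$ smoothly in any way.

On the edge $\xi_1=2N$, one has $\dot\xi_1=\xi_2\le0$. On the edge $\xi_1+\xi_2/\sigma=2N$, the function $v$ has a positive minimum, so $\xi_1+\xi_2/\sigma$ decreases there for small $d$. The opposite edges are symmetric. Thus $\Omega$ is forward invariant.

On $\xi_2=0$, one has $d\,\dot\xi_2=-v(\xi_1,0)-ku_m^2d^3\xi_1^3$, so the origin is the only equilibrium. For small $d$ the divergence is negative on $\Omega$, which excludes periodic orbits and homoclinic loops. By the Poincaré-Bendixson theorem, all trajectories in $\Omega$ converge to the origin, and $J=0$.

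Now (13) and (15) give $\mathcal D\le Ru_m^2[\Psi(\rho_0)+2\eta+O(d+\gamma)]$. Since $\eta$ is arbitrary, the theorem follows. ∎

The next result locates the threshold for every $d$ and compares it with a design that also uses the identified drift.

**Theorem 5.2.** For (12) with $\gamma=0$, put $\bar q=q/R$.

(i) The norm in Theorem 4.1 satisfies

$$\mu^2=\frac{d^2}2\Big[\bar q+c^2+\sqrt{(\bar q+c^2)^2+4\bar q}\Big].$$

Hence $\mathcal D^*(r)=0$ for small $r$ if $\bar q<(1-c^2d^2)/(d^2+d^4)$. If the reverse strict inequality holds, then $\mathcal D^*(r)>0$ for every $r$.

(ii) For every model $(\hat A,\hat B)$ in some neighbourhood of $(A,B)$, the LQR gain of that model locally exponentially stabilizes (12) for all sufficiently large $q$.

*Proof.* **Case (i).** Write $P=R\,(p_{ij})$ and $w=p_{22}+c$. Equation (9) becomes

$$p_{12}^2=\bar q+d^2p_{11}^2,\qquad p_{11}(1+d^2p_{12})=p_{12}w,\qquad w^2=c^2+\bar q+2p_{12}+d^2p_{12}^2.\tag{16}$$

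Equation (9) is also the Lyapunov equation of $A-BK$ with weight $Q+K^TRK\succ0$, where $K=R^{-1}\hat B^TP$. So a solution is positive definite exactly when $A-BK$ is Hurwitz, that is, when

$$dp_{11}+p_{12}>0,\qquad dp_{12}+w>0.\tag{17}$$

Since $|p_{12}|>d|p_{11}|$, condition (17) requires $p_{12}>0$. Eliminating $p_{11}$ and $w$ from (16) then gives

$$\bar q=\Big(\frac{p_{12}}{1+d^2p_{12}}\Big)^2\big(1-d^2(\bar q+c^2)\big).$$

The fraction ranges over $(0,d^{-2})$. So a positive root exists exactly when

$$d^2(\bar q+c^2)+d^4\bar q<1.\tag{18}$$

Given such a root, the choice $w>0$ yields a solution of (16) that satisfies (17). Thus (9) has a positive definite solution exactly when $d<d_*$, where $d_*$ gives equality in (18).

By Lemma A.1, $\mu<1$ implies that such a solution exists. By Lemma A.2 with $X=P^{-1}$, its existence implies $\mu\le1$. Since $\mu$ is proportional to $d$, it equals $d/d_*$, which is the stated formula. Theorem 4.1 gives the rest.

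**Case (ii).** Let $s^2+a_1s+a_0$ be the characteristic polynomial of $\hat A$, and put $\hat B_0=(\hat A+a_1I)\hat B$. The characteristic polynomial of $\hat A-\hat BK$ has coefficients $b_1=a_1+K\hat B$ and $b_0=a_0+K\hat B_0$. For the LQR gain they are positive, and the return difference identity (Kwakernaak & Sivan, 1972) reads

$$b_0^2=a_0^2+\bar q\|\hat B_0\|^2,\qquad b_1^2=a_1^2+2(b_0-a_0)+\bar q\|\hat B\|^2 .$$

Therefore, as $q\to\infty$,

$$K/\sqrt{\bar q}\to\big(\|\hat B_0\|,\|\hat B\|\big)\,[\hat B_0\ \ \hat B]^{-1}.$$

At $(A,B)$, the matrix $[\hat B_0\ \ \hat B]$ is the identity and the limit is $(1,1)$. For nearby models, both entries of $K$ are thus eventually positive. This makes $A-BK$ Hurwitz. ∎

For example, take $k=3$, $c=0.5$ and $u_m=2$ as in Mishra and Ghosh (2020), with $R=1$, $\gamma=0$ and $d=0.05$. The floor sets in at $q\approx398.8$. For $r\ge0.39$, the limiting radius $u_m\delta/\kappa$ of Remark 1 exceeds $0.096$.

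## 6. CONCLUSIONS

Evaluating a policy on the true plant and improving it with an identified coupling leads, to second order, to a game against the identification error. When the input direction is wrong and the state weight is large, every admissible critic at a set point must accept either a persistent cost or a large HJB error. For one input and constant coupling, the floor is $Ru_m^2(\rho-1-\ln\rho)$ to leading order in the identification error. It is attained on a spring damper system as that error and the discount vanish. On the same system, without discount, leaving out the identified drift imposes a ceiling on the state weight, while the LQR design on the full identified model stays locally stabilizing. The boundary case $\mu=1$ and the exact floor for a fixed positive discount remain open.

## References

Abu-Khalaf, M., & Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica, 41*(5), 779–791.

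Cao, W., & Pan, W. (2024). Impact of computation in integral reinforcement learning for continuous-time control. arXiv:2402.17375.

Crandall, M. G., & Lions, P.-L. (1983). Viscosity solutions of Hamilton-Jacobi equations. *Transactions of the American Mathematical Society, 277*(1), 1–42.

Doyle, J. C., Glover, K., Khargonekar, P. P., & Francis, B. A. (1989). State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Transactions on Automatic Control, 34*(8), 831–847.

Gahinet, P., & Apkarian, P. (1994). A linear matrix inequality approach to $H_\infty$ control. *International Journal of Robust and Nonlinear Control, 4*(4), 421–448.

Goebel, R., Teel, A. R., Hu, T., & Lin, Z. (2006). Conjugate convex Lyapunov functions for dual linear differential inclusions. *IEEE Transactions on Automatic Control, 51*(4), 661–666.

*Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule.* (2026). arXiv:2612.16097.

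Kwakernaak, H., & Sivan, R. (1972). *Linear optimal control systems.* Wiley.

Lin, Y., Duan, Z., Li, T., Bai, N., & Sun, Z. (2026). Characterizing robustness in nonlinear optimal control: From stability to optimality. arXiv:2607.07570.

Lukes, D. L. (1969). Optimal regulation of nonlinear dynamical systems. *SIAM Journal on Control, 7*(1), 75–100.

Lv, Y., Na, J., Yang, Q., Wu, X., & Guo, Y. (2016). Online adaptive optimal control for continuous-time nonlinear systems with completely unknown dynamics. *International Journal of Control, 89*(1), 99–112.

Lyashevskiy, S. (1996). Constrained optimization and control of nonlinear systems: New results in optimal control. *Proceedings of the 35th IEEE Conference on Decision and Control*, 541–546.

Mishra, A., & Ghosh, S. (2020). Simultaneous identification and optimal tracking control of unknown continuous time nonlinear system with actuator constraints using critic-only integral reinforcement learning. arXiv:2002.12094.

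Modares, H., & Lewis, F. L. (2014). Optimal tracking control of nonlinear partially-unknown constrained-input systems using integral reinforcement learning. *Automatica, 50*(7), 1780–1792.

Pang, B., Bian, T., & Jiang, Z.-P. (2022). Robust policy iteration for continuous-time linear quadratic regulation. *IEEE Transactions on Automatic Control, 67*(1), 504–511.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics, 9*(6), 1135–1151.

van der Schaft, A. J. (1992). $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control. *IEEE Transactions on Automatic Control, 37*(6), 770–784.

Vrabie, D., & Lewis, F. (2009). Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks, 22*(3), 237–246.

Vu, T. D. (2026). Predefined-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design. arXiv:2610.12103.

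## Appendix A. Lemmas

For $t\ge0$, put $S_t=BR^{-1}B^T-t^2\Delta R^{-1}\Delta^T$. Let $\mathcal R_t$ be $\mathcal R$ with $S_t$ in place of $S$. The first lemma is the standard state feedback $H_\infty$ theorem (Doyle et al., 1989; Gahinet & Apkarian, 1994).

**Lemma A.1.** If $(A_\gamma,B)$ is stabilizable and $Q,R\succ0$, the following are equivalent:

- (a) $t\mu<1$;
- (b) $\mathcal R_t(X)\prec0$ for some $X\succ0$;
- (c) $A_\gamma^TP+PA_\gamma+Q-PS_tP=0$ has a solution $P\succ0$ with $A_\gamma-S_tP$ Hurwitz.

**Lemma A.2.** Under the same hypotheses, if $\mathcal R(X)\preceq0$ for some $X\succeq0$, then $\mu\le1$. If $\mu>1$, there are $Z\succ0$ and $\vartheta>0$ such that $\operatorname{tr}(Z\mathcal R(X))\ge\vartheta$ for all $X\succeq0$.

*Proof.* By Lemma A.1 with $t=0$, some $X_0\succ0$ has $\mathcal R_0(X_0)\prec0$. The map $X\mapsto XQX$ is convex in the semidefinite order. If $\mathcal R(X)\preceq0$ and $0\le t<1$, then

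$$\mathcal R_t\big(t^2X+(1-t^2)X_0\big)\preceq t^2\mathcal R(X)+(1-t^2)\mathcal R_0(X_0)\prec0 .$$

So $t\mu<1$ for all $t<1$, which gives $\mu\le1$.

Now let $\mu>1$. The set $\mathcal C=\{\mathcal R(X)+Y:\ X,Y\succeq0\}$ is convex and, by the first part, does not contain $0$. It is closed, because $\operatorname{tr}\mathcal R(X)\to\infty$ as $\|X\|\to\infty$.

Strict separation gives a symmetric $Z_0$ and $\vartheta>0$ with $\operatorname{tr}(Z_0W)\ge2\vartheta$ for all $W\in\mathcal C$. Since $Y\succeq0$ is arbitrary, $Z_0\succeq0$. Finally, $\operatorname{tr}\mathcal R(X)$ is bounded below, so adding a small positive multiple of $I$ to $Z_0$ gives the required $Z$. ∎
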